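# Least Squares Is Stable Long Before It Is Accurate: A Square-Root Threshold for Well-Conditioned Gaussian Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The transition matrix that least squares fits to one trajectory of a stable Linear Dynamical System (LDS) can be unstable, and many algorithms exist to repair it. We determine how long the trajectory must be for the repair to become unnecessary. We consider stationary, fully observed, $n$-dimensional systems with nondegenerate Gaussian noise, whose slowest and fastest time scales have a bounded ratio. The transition matrix need not be symmetric or normal. If $m$ is the relaxation time, the critical length is of order $n+m\sqrt{n\log n}$. Above a large multiple of this length, the fit is stable with probability tending to one as $n\to\infty$. Between a large multiple of $n+m$ and a small multiple of $m\sqrt{n\log n}$, it is unstable with probability tending to one. In contrast, the estimation error exceeds the stability margin until the length is of order $nm$.

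## 1 Introduction

Linear Dynamical Systems (LDSs) are a basic model for video and other time series, and their transition matrices are usually learned by Least Squares (LS) [Doretto *et al.*, 2003]. The LS matrix may have an eigenvalue outside the unit disc although the system has none, in which case simulated sequences blow up. Remedies include zero-padding [Maciejowski, 1995], convex constraints [Lacy and Bernstein, 2003; Siddiqi *et al.*, 2007], reweighting [Huang *et al.*, 2016], reparametrization [Mamakoukas *et al.*, 2020] and projection [Jongeneel *et al.*, 2023].

Much less is known about when the instability occurs. Our starting point is the work of Huang *et al.* [2016], who traced it to the last frame of the sequence. They bounded the spectral radius of the LS matrix by $1/(1-h_\tau)$, where $h_\tau$ is the leverage of that frame. This bound exceeds 1 whenever the last frame is nonzero, so it cannot tell stable fits from unstable ones.

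The usual way to certify stability is to bound the estimation error [Simchowitz *et al.*, 2018; Sarkar and Rakhlin, 2019; Jedra and Proutiere, 2020] and compare it with the stability margin $1/m$, where $m$ is the relaxation time. For the systems studied here, that route needs on the order of $nm$ samples in dimension $n$ (Theorem 4). Costa *et al.* [2026] arrive at the same scale heuristically: they predict false instability once the number of effectively independent samples falls below $n$. Wormell [2026] locates LS eigenvalues through a sampling pseudospectrum, with a location theorem for independent samples. Random matrix analyses of large autoregressions [Onatski and Wang, 2018; Bykhovskaya and Gorin, 2022] describe canonical correlations rather than the spectral radius.

In this paper, we show that about $\sqrt{n\log n}$ relaxation times are enough. We assume a stationary, fully observed system with nondegenerate Gaussian noise. Constants depend on its *stiffness* $s$, essentially the ratio of its slowest to its fastest time scale. Bounded stiffness is the situation of a well-conditioned continuous-time system sampled at a high frame rate. For a trajectory of length $\tau$, our contributions are as follows.

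i) If $\tau\ge s^C(n+m\sqrt{n\log n})$ and $n\ge s^C$, with $C$ an absolute constant, the LS matrix is stable with high probability (Theorem 2).

ii) If $s$ is bounded and $C_0(n+m)\le\tau\le c_0m\sqrt{n\log n}$, it is unstable with probability tending to one (Theorem 3). The threshold therefore has the same order, logarithm included, for every system of bounded stiffness.

iii) For $s^Cn\le\tau\le nm/s^C$, the estimation error is at least $n/(s^C\tau)$ with high probability for large $n$ (Theorem 4). Stability in this range is thus not explained by accuracy.

The proofs extend the quantity $1-h_\tau$ to an analytic function whose zeros are the reciprocals of the unstable eigenvalues. Near the point 1, its mean is of order $\tau/(nm)$ and its fluctuations are of order at most $n^{-1/2}$. The threshold comes from comparing the two.

Section 2 fixes the model. Section 3 constructs the analytic function and bounds its fluctuations, and Section 4 finds its mean. Section 5 proves the three results, and Section 6 concludes.

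## 2 Preliminaries

### 2.1 Linear Dynamical Systems

Let $z_t\in\mathbb R^n$ be the stationary solution of
$$z_{t+1}=Az_t+\epsilon_t,\qquad \epsilon_t\overset{\rm iid}\sim\mathcal N(0,\Sigma),\quad \Sigma\succ0,\quad\rho(A)<1, \tag{1}$$
where $\rho$ is the spectral radius. Put $Z=[z_1,\dots,z_\tau]$ and $X=[x_1,\dots,x_\tau]=Z\Pi$, where $\Pi v=v-\langle v\rangle\mathbf 1$. Here $\langle v\rangle$ is the mean of the entries of $v$ if the data are centered, and $\langle v\rangle=0$ otherwise. All results cover both cases.

With $X_0=[x_1,\dots,x_{\tau-1}]$ and $X_1=[x_2,\dots,x_\tau]$, the LS solution is
$$A_l=X_1X_0^{\mathrm T}G^{-1},\qquad G=X_0X_0^{\mathrm T}. \tag{2}$$
It exists almost surely if $\tau>n$, and never otherwise. If the state is observed through a noiseless injective affine map, the matrix studied in [Huang *et al.*, 2016] is similar to the centered $A_l$.

A change of coordinates acts on $A$ and $A_l$ by the same similarity, so we take $\Sigma=I$. In these coordinates, define the *relaxation time* and the *stiffness* by
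$$m=\max_{|w|=1}\|(I-wA)^{-1}\|\ge1,\qquad s=2+m\|I-A\|\ge3. \tag{3}$$
The number $1/m$ is the norm of the smallest complex perturbation that moves an eigenvalue of $A$ to the unit circle.

Throughout, $\kappa=\tau/n$. We write $f\lesssim g$ if $f\le s^Cg$ for an absolute constant $C$, and $f\asymp g$ if $f\lesssim g\lesssim f$. The letter $\Lambda$ denotes a factor $s^C$, and *large* means at least a suitable such factor. The transpose $\mathrm T$ does not conjugate, $|\cdot|$ is the Euclidean norm, and $\operatorname{Re}$ of a matrix is its Hermitian part. The symbol $\oint$ is the average over $|w|=1$.

### 2.2 Comparison with a Scalar Process

Let $a=1-1/m$, $R(w)=(I-wA)^{-1}$ and $H=(1-aw)R$. Then
$$H=I+w(A-aI)R,\qquad H^{-1}=I-\frac{w(A-aI)}{1-aw},\qquad H'=(A-aI)R^2.$$
Since $\|A-aI\|\le(s-1)/m$, on the unit circle we have
$$\|H^{\pm1}\|\le s,\qquad \|H-I\|\lesssim\frac1{m|1-aw|},\qquad\|H'\|\lesssim\frac1{m|1-aw|^2}. \tag{4}$$

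The autocovariances are $\Gamma_k=\mathbb Ez_{t+k}z_t^{\mathrm T}=\oint w^{-k}RR^*$. Let $K$ be the $\tau\times\tau$ matrix with entries $a^{|t-u|}/(1-a^2)$. By Eq. (4), the covariance of $Z$ lies between $s^{-2}K\otimes I$ and $s^2K\otimes I$. Hence
$$Z=\mathcal L(\omega)K^{1/2},$$
where $\omega$ is standard Gaussian in $\mathbb R^{n\times\tau}$ and the linear map $\mathcal L$ satisfies $\|\mathcal L^{\pm1}\|\le s$. Distances, gradients and Lipschitz constants always refer to $\omega$.

On $\mathbb C^\tau$ we use the dual norms $\|v\|_K^2=v^*Kv$ and
$$\|v\|_*^2=v^*K^{-1}v=(1-a^2)|v_1|^2+\sum_t|v_{t+1}-av_t|^2.$$
They satisfy
$$\tfrac14\sum_t|v_{t+1}-v_t|^2\le\|v\|_*^2\le\frac{2|v_1|^2}m+2\sum_t|v_{t+1}-v_t|^2+\frac{2|v|^2}{m^2}, \tag{5}$$
where the first inequality follows from $|1-w|\le2|1-aw|$.

We often count time backwards, writing $v[k]=v_{\tau-k}$ and $\hat v(w)=\sum_kv[k]w^k$. Then $\|v\|_K^2=\oint|\hat v|^2/|1-aw|^2$, and in particular $\|\mathbf 1\|_K\le m\sqrt\tau$. If $\hat v=(1-aw)\sum_{k\ge0}f_kw^k$, then $\|v\|_K=|f|$ and $|\langle v\rangle|\le|f|/(m\sqrt\tau)$, so
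$$\|\Pi v\|_K\le2|f|. \tag{6}$$
Moreover, for a scalar $x$ and with $f_{-1}=0$,
$$\sum_{l\ge k}x^{l-k}v[l]=(1-ax)\sum_{l\ge k}x^{l-k}f_l-af_{k-1}. \tag{7}$$

We use Gaussian concentration, the Gaussian Poincaré inequality, and the following standard estimate.

**Lemma 1.** *Let $M_1,M_2$ be real matrices with $d$ rows that are linear in $\omega$. Suppose that for every unit vector $f$, the covariance of $M_i^{\mathrm T}f$ has norm at most $\alpha_i^2$ and trace at most $\beta_i^2$. With probability at least $1-2e^{-x}$,*
$$\|M_1M_2^{\mathrm T}-\mathbb EM_1M_2^{\mathrm T}\|\le C\alpha_1\big(\beta_2\sqrt{d+x}+\alpha_2(d+x)\big).$$
*In particular, $\|M_1\|^2\le C(\beta_1^2+\alpha_1^2(d+x))$ with the same probability. Also, $M_i$ is $\alpha_i$-Lipschitz in operator norm.*

*Proof.* For unit $f,f'$, the variable $f^{\mathrm T}M_1M_2^{\mathrm T}f'$ is a quadratic form in $\omega$. Its matrix has operator norm at most $\alpha_1\alpha_2$ and Frobenius norm at most $\alpha_1\beta_2$. Apply the Hanson–Wright inequality [Rudelson and Vershynin, 2013] over $1/4$-nets of the two spheres. The last claim holds because $\operatorname{Var}(f^{\mathrm T}M_iv)\le\alpha_i^2$ for unit $f,v$. □

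## 3 Spectral Radius Analysis through the Last Frame

### 3.1 Reduction to a Scalar Function

Let $S$ be the shift, $(Sy)_t=y_{t-1}$ and $(Sy)_1=0$, and let $e=e_\tau$. For $|\lambda|\le1$ put
$$B=I-\lambda S,\qquad N=XBX^{\mathrm T}=(I-\lambda A_l)G+x_\tau x_\tau^{\mathrm T}.$$
If $Q=N^{-1}$ exists, then
$$\det(I-\lambda A_l)\det G=r(\lambda)\det N,\qquad r(\lambda):=1-x_\tau^{\mathrm T}Qx_\tau. \tag{8}$$
The value $r(0)$ is the quantity $1-h_\tau$ of the introduction. Reductions of this kind are standard for outliers of random matrices [Tao, 2013]. The next lemma is a quantitative form of the classical stability of Yule–Walker fits [Whittle, 1963].

**Lemma 2.** *If $\kappa$ is large, then with probability at least $1-4e^{-n}$ we have $|x_\tau|^2\lesssim nm$ and*
$$\sum_{t=2}^{\tau-1}\big|f^{\mathrm T}(x_{t+1}-x_t)+f'^{\mathrm T}(x_t-x_{t-1})\big|^2\gtrsim\tau(|f|^2+|f'|^2)\quad\text{for all }f,f'. \tag{G1}$$
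*Whenever (G1) holds, $\operatorname{Re}N\gtrsim\tau I$ for all $|\lambda|\le1$, and for $t,u\in\{1,\tau\}$,*
$$\|Q\|\lesssim\tau^{-1},\qquad|Qx_t|+|Q^{\mathrm T}x_t|\lesssim\tau^{-1/2},\qquad|x_u^{\mathrm T}Qx_t|\le2. \tag{9}$$

*Proof.* Take real $f,f'$ with $|f|^2+|f'|^2=1$. The stationary sequence in (G1) has spectral density $\asymp|f+wf'|^2|1-w|^2/|1-aw|^2$. This is $\lesssim1$, and its average is $\gtrsim\oint|f+wf'|^2|1-w|^2\ge1$. So the sum has mean $\gtrsim\tau$, and by Lemma 1 it deviates uniformly by $\lesssim\sqrt{\tau n}+n$. Lemma 1 also bounds $|x_\tau|$.

For $y=X^{\mathrm T}f$ we have
$$2\operatorname{Re}f^*Nf=|By|^2+|y|^2-|\lambda|^2|Sy|^2\ge|By|^2+|y_\tau|^2.$$
Now $(By)_1=y_1$, and the differences $(By)_{t+1}-(By)_t$ are the terms of (G1) with $f'=-\lambda f$. Therefore
$$2\operatorname{Re}f^*Nf\ge\tau|f|^2/\Lambda+|y_1|^2+|y_\tau|^2.$$
For $f=Qx_t$ the left side is at most $2|y_t|$. The same holds with $N^{\mathrm T}$ in place of $N$, and Eq. (9) follows. □

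Under (G1), the eigenvalues of $A_l$ of modulus at least 1 are thus exactly the reciprocals of the zeros of $r$ in the closed unit disc.

**Remark 1.** *If $\kappa/m$ is large, Lemma 2 gives $|1-r|\lesssim m/\kappa$, so $r$ has no zeros and $\rho(A_l)<1$. From now on we assume that $n$ and $\kappa$ are large and that $\kappa\lesssim m$. In particular, $a\ge1/2$.*

### 3.2 Typical Trajectories

Cut $\{1,\dots,\tau\}$ into $d$ intervals with lengths between $h$ and $2h$, where $h=\lceil\Lambda_1\kappa\rceil$ and $\Lambda_1$ is a fixed large power of $s$. Then $d\le n/\Lambda_1$. Let $P$ be the orthogonal projection that subtracts the mean on each interval, and put $Y=XP=ZP$. By Eq. (5) and the Cauchy–Schwarz inequality,
$$|Pv|\lesssim\kappa\|v\|_*,\qquad|(Pv)_t|\lesssim\sqrt\kappa\,\|v\|_*.$$
Equivalently, $PK^{1/2}$ has norm $\lesssim\kappa$ and rows of length $\lesssim\sqrt\kappa$.

Let $\Delta$ have columns $x_{t+1}-x_t$ and last column zero. Let $\Delta'$ have columns $x_t-x_{t-1}$ and first column zero. Then
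$$XB=(1-\lambda)X-\lambda\Delta+\lambda x_\tau e^{\mathrm T},\qquad XB^{\mathrm T}=(1-\lambda)X+\lambda\Delta'+\lambda x_1e_1^{\mathrm T}. \tag{10}$$

**Lemma 3.** *There are an event $\mathcal G_0$ of probability at least $1-\Lambda e^{-n/\Lambda}$ and a number $\varepsilon_0\gtrsim1$ such that (G1) and the following hold on the open $\varepsilon_0\sqrt n$-neighborhood $\mathcal G$ of $\mathcal G_0$.*

*(G2) The bounds below hold, also with $\Delta'$ in place of $\Delta$:*
$$\|Y\|+\|\Delta PK^{1/2}\|\lesssim\sqrt{\tau\kappa},\qquad|Ye_1|+|Ye|\lesssim\sqrt\tau,$$
$$\|\Delta(I-P)\|+|x_\tau-x_{\tau-1}|\lesssim\sqrt n,\qquad\|X\|\lesssim m\sqrt n,\qquad\|\Delta Y^{\mathrm T}\|\lesssim\tau.$$

*(G3) $G\gtrsim\tau\kappa I$.*

*(G4) For every $v$ there is $\beta\in\mathbb C^n$ with $(I-P)(v-Z^{\mathrm T}\beta)=0$ and $|\beta|\lesssim\|v\|_*/\sqrt n$.*

*Proof.* The first four bounds in (G2) follow from Lemma 1, with $(\alpha_1^2,\beta_1^2)\lesssim(\kappa^2,\tau\kappa)$, $(\kappa,\kappa)$, $(1,n)$ and $(m^2,\tau m)$, respectively. The same lemma bounds the deviation of $\Delta Y^{\mathrm T}$ by $\lesssim\sqrt{\tau\kappa n}+\kappa n=2\tau$.

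To bound the mean of $\Delta Y^{\mathrm T}$, note that $(1-w)R=I+w(A-I)R$. The spectral density of the increments therefore differs from $I$ by $\lesssim1/(m|1-aw|)$, a function of $L^2$ norm at most $m^{-1/2}$. A sum of at most $2h$ distinct autocovariances of the increments thus has norm $\lesssim1+\sqrt{h/m}\lesssim1$. Column $t$ of $Y$ is an average of differences $x_t-x_u$ with $|t-u|\le2h$. Hence $\|\mathbb E\Delta Y^{\mathrm T}\|\lesssim\tau$.

For (G3), take an integer $1\le k\le m$ with $k\asymp\kappa$ and $\kappa/k$ large. Let $M$ have columns $x_{t+k}-x_t$ for $t<\tau-k$. In each unit direction these have variance $\asymp(1-a^k)/(1-a^2)\asymp k$ and spectral density $\lesssim k^2$. So $\mathbb EMM^{\mathrm T}\gtrsim\tau kI$, with deviation $\lesssim\tau k\sqrt{k/\kappa}$. Finally, $MM^{\mathrm T}\preceq4G$.

For (G4), let the columns of $O$ be the indicators of the intervals. The $n\times d$ matrix $\tilde Z=ZO(O^{\mathrm T}KO)^{-1/2}$ has covariance between $s^{-2}I$ and $s^2I$. Lemma 1 with $x=n/\Lambda_1$ gives $\tilde Z^{\mathrm T}\tilde Z\gtrsim nI$, which fixes the choice of $\Lambda_1$. Take the shortest solution of
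$$\tilde Z^{\mathrm T}\beta=(O^{\mathrm T}KO)^{-1/2}O^{\mathrm T}v.$$
The right side has norm at most $\|v\|_*$.

Let $\mathcal G_0$ be the event on which all these estimates hold. Except for the one on $\Delta Y^{\mathrm T}$, they bound extreme singular values of matrices linear in $\omega$. By the last claim of Lemma 1, they survive a displacement of size $\varepsilon_0\sqrt n$ if $\varepsilon_0=s^{-C}$ is small enough. The derivative of $\Delta Y^{\mathrm T}$ in a unit direction is $\lesssim\|Y\|+\|\Delta PK^{1/2}\|\lesssim\tau/\sqrt n$, so that bound survives too. □

**Lemma 4.** *On $\mathcal G$, we have $x_\tau^{\mathrm T}G^{-1}x_\tau\lesssim1/\kappa$, and every eigenvalue $\zeta$ of $A_l$ satisfies $|\zeta-1|\lesssim1/\kappa$.*

*Proof.* Let $f^*Gf=1$. Then $|f|\lesssim(\tau\kappa)^{-1/2}$, and the bound on $|x_\tau-x_{\tau-1}|$ gives $|X^{\mathrm T}f|\lesssim1$. Hence
$$|x_\tau^{\mathrm T}f|\le|f||Ye|+h^{-1/2}|X^{\mathrm T}f|\lesssim\kappa^{-1/2}.$$
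For an eigenvalue $\zeta$, choose such an $f$ with $X_1X_0^{\mathrm T}f=\zeta Gf$. Then
$$\zeta-1=f^*\Delta Y^{\mathrm T}f+f^*\Delta(I-P)X^{\mathrm T}f,$$
and both terms are $\lesssim1/\kappa$. □

On $\mathcal G$, all zeros of $r$ therefore lie in the convex set
$$\mathcal D=\{|\lambda|\le1,\ |1-\lambda|\le\Lambda/\kappa\}.$$

### 3.3 The Fluctuations of the Scalar Function

Define
$$p=Qx_\tau,\qquad\ell=Q^{\mathrm T}x_\tau,\qquad\xi=e-BX^{\mathrm T}p,\qquad\eta=e-B^{\mathrm T}X^{\mathrm T}\ell,$$
$$U=QXB,\qquad V=BX^{\mathrm T}Q,\qquad W=B-BX^{\mathrm T}QXB.$$
Note that $X\xi=X\eta=0$, $XW=0$ and $WX^{\mathrm T}=0$.

The bounds in the next lemma do not involve $m$, although $\|K\|$ can be of order $m^2$. The reason is that the rows of $X$ reproduce the slow part of any vector, and the objects above annihilate or invert these rows.

**Lemma 5.** *On $\mathcal G$, for $\lambda\in\mathcal D$, we have $\operatorname{Re}\operatorname{tr}Q\gtrsim1/\kappa$ and*
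$$\begin{gathered}\|U\Pi K^{1/2}\|+\|K^{1/2}\Pi V\|\lesssim n^{-1/2},\\ \|\Pi\xi\|_K+\|\Pi\eta\|_K\lesssim\sqrt\kappa,\qquad\|K^{1/2}\Pi W\Pi K^{1/2}\|\lesssim\kappa.\end{gathered} \tag{11}$$
*Moreover, for every $v$,*
$$|\xi^{\mathrm T}v|+|\eta^{\mathrm T}v|\lesssim\sqrt\kappa\,\|v\|_*+|\langle v\rangle|, \tag{12}$$
*and $|\xi^{\mathrm T}\mathbf 1|,|\eta^{\mathrm T}\mathbf 1|\le3$ for centered data.*

*Proof.* Let $\|v\|_*=1$, take $\beta$ from (G4), and put $v^\circ=v-Z^{\mathrm T}\beta=Pv-Y^{\mathrm T}\beta$. Then $\Pi v=X^{\mathrm T}\beta+v^\circ$. By (G2),
$$|v^\circ|\lesssim\kappa,\qquad|v^\circ_1|+|v^\circ_\tau|\lesssim\sqrt\kappa,$$
$$|Xv^\circ|=|Yv^\circ|\lesssim\kappa\sqrt{\tau\kappa},\qquad|\Delta v^\circ|+|\Delta'v^\circ|\lesssim\sqrt{\tau\kappa}.$$
By Eq. (10), both $XBv^\circ$ and $XB^{\mathrm T}v^\circ$ have the form $f+c_1x_1+c_2x_\tau$ with $|f|\lesssim\sqrt{\tau\kappa}$ and $|c_i|\lesssim\sqrt\kappa$. For vectors $\phi,\phi'$ of this form, Eq. (9) gives
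$$|Q\phi|+|Q^{\mathrm T}\phi|\lesssim n^{-1/2},\qquad|\ell^{\mathrm T}\phi|+|p^{\mathrm T}\phi|\lesssim\sqrt\kappa,\qquad|\phi'^{\mathrm T}Q\phi|\lesssim\kappa.$$

The bounds on $U$ and $\eta$ now follow from
$$U\Pi v=\beta+QXBv^\circ,\qquad\eta^{\mathrm T}\Pi v=v^\circ_\tau-\ell^{\mathrm T}XBv^\circ.$$
Those on $V$ and $\xi$ follow with $B^{\mathrm T}$ in place of $B$. If also $\|u\|_*=1$, then
$$(\Pi u)^{\mathrm T}W\Pi v=u^{\circ\mathrm T}Bv^\circ-(XB^{\mathrm T}u^\circ)^{\mathrm T}Q(XBv^\circ),$$
and every term is $\lesssim\kappa$ in
$$u^{\circ\mathrm T}Bv^\circ=(1-\lambda)u^{\circ\mathrm T}v^\circ+\lambda u^\circ_1v^\circ_1+\lambda\sum_{t\ge2}u^\circ_t(v_t-v_{t-1})-\lambda\beta^{\mathrm T}\Delta'u^\circ.$$
This proves Eq. (11).

For centered data $X\mathbf 1=0$, so $\eta^{\mathrm T}\mathbf 1=1-\lambda\ell^{\mathrm T}x_1$ and $\xi^{\mathrm T}\mathbf 1=1-\lambda p^{\mathrm T}x_\tau$. Both have modulus at most 3, and Eq. (12) follows.

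Finally, the conditions $(I-P)X^{\mathrm T}f=0$ and $x_\tau^{\mathrm T}f=0$ define a subspace of dimension at least $n/2$. On it, $Nf=(1-\lambda)YY^{\mathrm T}f-\lambda\Delta Y^{\mathrm T}f$ has norm $\lesssim\tau|f|$. Thus $\|Q\|_F^2\gtrsim n/\tau^2$, and
$$\operatorname{Re}\operatorname{tr}Q=\operatorname{tr}\big(Q^*(\operatorname{Re}N)Q\big)\gtrsim n/\tau.\qquad\square$$

Differentiate in a unit direction of $\omega$. Then $\dot X=E=E_0K^{1/2}\Pi$ with $\|E_0\|_F\le s$, and
$$\begin{aligned}\dot r&=-\ell^{\mathrm T}E\xi-p^{\mathrm T}E\eta,&\dot Q&=-QEV-UE^{\mathrm T}Q,\\ \dot p&=QE\xi-UE^{\mathrm T}p,&\dot\ell^{\mathrm T}&=\eta^{\mathrm T}E^{\mathrm T}Q-\ell^{\mathrm T}EV,\\ \dot\xi&=-WE^{\mathrm T}p-VE\xi,&\dot\eta^{\mathrm T}&=-\ell^{\mathrm T}EW-\eta^{\mathrm T}E^{\mathrm T}U.\end{aligned} \tag{13}$$
By Eqs. (9) and (11), differentiating any of $r,Q,p,\ell,K^{1/2}\Pi\xi,K^{1/2}\Pi\eta$ multiplies its bound by $\lesssim n^{-1/2}$. In particular, $|\nabla r|\lesssim n^{-1/2}$ and $\|\nabla^2r\|\lesssim n^{-1}$ on $\mathcal G$.

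Introduce the cutoff
$$\chi(\omega)=\max\Big(0,\ 1-\frac{2\operatorname{dist}(\omega,\mathcal G_0)}{\varepsilon_0\sqrt n}\Big).$$
It is supported in $\mathcal G$. Its gradient is $\lesssim n^{-1/2}$ and vanishes almost everywhere on $\mathcal G_0$. The product rule gives the following.

**Corollary 1.** *For $\lambda\in\mathcal D$, the functions $\chi r$, $\sqrt n\,\chi\nabla r$ and $\tau\chi Q$ (in operator norm) are $\lesssim1$ and have Lipschitz constants $\lesssim n^{-1/2}$.*

## 4 The Mean of the Scalar Function

We now compute the order of $\mathbb E\chi r$. We combine Gaussian integration by parts, as used for random matrices in [Pastur and Shcherbina, 2011], with a Wiener–Hopf factorization [Böttcher and Silbermann, 1999].

### 4.1 Factorization

Fix $\lambda\in\mathcal D$ and put
$$\nu=|1-\lambda|+\frac1m\asymp|1-a\lambda|,\qquad L=m+\frac1{\kappa\nu^2}.$$
Note that $\nu\lesssim1/\kappa$. Let $\bar Q=\mathbb E\chi Q$ and $\alpha=\operatorname{tr}\bar Q$. On the unit circle define
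$$g=\operatorname{tr}(\bar QHH^*),\qquad\psi=\frac g{|1-aw|^2},\qquad b=1-\lambda\bar w.$$
Since $\operatorname{Re}\bar Q\succeq0$, Lemma 5 and Eqs. (4) and (9) give
$$\begin{gathered}|g|,|\alpha|\lesssim\frac1\kappa\lesssim\operatorname{Re}g,\operatorname{Re}\alpha,\\ |g-\alpha|\lesssim\frac1{\kappa m|1-aw|},\qquad|g'|\lesssim\frac1{\kappa m|1-aw|^2}.\end{gathered} \tag{14}$$

**Lemma 6.** *There is a series $\gamma(w)=\sum_{k\ge0}\gamma_kw^k$ such that $(1+b\psi)(1-aw)\gamma$ has constant term 1 and no positive powers of $w$, and*
$$|\gamma(\lambda)|\asymp\kappa,\qquad\sum|\gamma_k|\lesssim\kappa,\qquad\sum|\gamma_k|^2\lesssim\kappa,\qquad\sum k^2|\gamma_k|^2\lesssim\kappa^2L.$$

*Proof.* For $0\le t\le1$, let $D_t=|1-aw|^2+b\,(\alpha+t(g-\alpha))$. Since $\operatorname{Re}b\ge0$, the second summand has argument at most $\pi-1/\Lambda$ in absolute value. So $D_t$ avoids $(-\infty,0]$, and
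$$|D_t|\asymp|1-aw|^2+|b|/\kappa\gtrsim\nu^2. \tag{15}$$
The last step uses $|1-aw|+|b|\gtrsim\nu$ and $\nu\lesssim1/\kappa$.

We first factor $D_0$. Its winding number is zero, so the quadratic
$$-wD_0=a(w-1)^2-(m^{-2}+\alpha)(w-1)-m^{-2}-(1-\lambda)\alpha$$
has one root $w_-$ inside the unit circle and one root $w_+$ outside. The coefficients show that $|w_\pm-1|\lesssim1/\kappa$. Also $w_-w_+=1+\lambda\alpha/a$, and $\operatorname{Re}(\lambda\alpha)\gtrsim1/\kappa$ because $\kappa$ is large. Thus $|w_+|-1\gtrsim1/\kappa$, and
$$D_0=a(w_+-w)(1-w_-\bar w),\qquad|w_+-w|\asymp\kappa^{-1}+|1-w|\quad(|w|\le1).$$
Evaluating Eq. (15) at $w=w_-/|w_-|$ gives $\sigma:=1-|w_-|\gtrsim\kappa\nu^2$ and $|w_--\lambda|\lesssim\sigma$.

Next, $q=D_1/D_0$ equals $1+f_1f_2(1+f_3)$, where
$$f_1=\kappa(g-\alpha),\qquad f_2=\frac1{\kappa a(w_+-w)},\qquad f_3=\frac{w_--\lambda}{w-w_-}.$$
Put $(\sigma_1,\sigma_2,\sigma_3)=(1/m,1/\kappa,\sigma)$. Then $\|f_i\|_\infty\lesssim1$, $\|f_i\|_2^2\lesssim\sigma_i$ and $\|f_i'\|_2^2\lesssim1/\sigma_i$. Hence each $f_i$, and also $q$, satisfies
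$$\|f(e^{\mathrm it}\cdot)-f\|_2^2\lesssim\sum_{i=1}^3\min(\sigma_i,t^2/\sigma_i). \tag{16}$$
By Eq. (15), $|1+t(q-1)|\asymp1$ for $0\le t\le1$. Therefore
$$\varphi=\log q=\int_0^1\frac{q-1}{1+t(q-1)}\,dt$$
satisfies Eq. (16) too, with $|\operatorname{Re}\varphi|\le C\log s$ and $|\operatorname{Im}\varphi|\le\pi$.

Take $t=2^{-j}$ in Eq. (16). By Parseval and Cauchy–Schwarz, the Fourier coefficients of $f$ with $2^{j-1}\le|k|\le2^{j+1}$ have absolute sum
$$\lesssim\delta_j:=\sum_i\min\big(2^j\sigma_i,\ (2^j\sigma_i)^{-1}\big)^{1/2}.$$
In particular, the Fourier series of $f$ converges absolutely, with sum $\lesssim1+\|f\|_\infty$.

Write $f_+$ for the part of $f$ with nonnegative powers. Split $(\operatorname{Im}\varphi)_+$ using the dyadic de la Vallée Poussin kernels, whose $L^1$ norms are uniformly bounded. The $j$-th piece is at most $\min(C,\Lambda\delta_j)$, so $\|(\operatorname{Im}\varphi)_+\|_\infty\le C\log s$. Since
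$$\operatorname{Re}\varphi_+=\tfrac12\Big(\operatorname{Re}\varphi+\oint\operatorname{Re}\varphi\Big)-\operatorname{Im}\big((\operatorname{Im}\varphi)_+\big),$$
we obtain $|e^{\varphi_+}|\asymp1$ on the closed disc.

Set $\gamma=\kappa f_2e^{-\varphi_+}$. Then
$$(1+b\psi)(1-aw)\gamma=\frac{1-w_-\bar w}{1-a\bar w}\,e^{\varphi-\varphi_+},$$
which has the required form. The first and third estimates follow from $|\gamma|\asymp\kappa|f_2|$. The function $\gamma/\kappa$ satisfies Eq. (16), which gives the second estimate. Dividing Eq. (16) by $t^2$ and letting $t\to0$ gives the fourth. □

### 4.2 The Size of the Mean

**Theorem 1.** *Let $n$ and $\kappa$ be large, $\kappa\lesssim m$ and $\lambda\in\mathcal D$. If $\tau/L$ is large, then $|\mathbb E\chi r(\lambda)|\asymp\kappa\nu$.*

*Proof.* Put $r_\infty=(1-a\lambda)\gamma(\lambda)$, so that $|r_\infty|\asymp\kappa\nu$. It suffices to prove
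$$|\mathbb E\chi r-r_\infty|\lesssim\mathcal E:=\kappa\nu\sqrt{L/\tau}.$$
The definition of $L$ gives $\mathcal E\ge n^{-1/2}$.

*An exact identity.* For $k\ge0$, let $y[k]$ be the coefficient of $w^k$ in $\psi(1-aw)\gamma$. Lemma 6 says that
$$\gamma_k-a\gamma_{k-1}+y[k]-\lambda y[k+1]=\delta_{k0}.$$
Since $y[k]\to0$, iterating and using Eq. (7) gives
$$y[k]=\delta_{k0}+a\gamma_{k-1}-(1-a\lambda)\sum_{l\ge k}\lambda^{l-k}\gamma_l. \tag{17}$$
Let $y\in\mathbb C^\tau$ consist of the entries with $k<\tau$. Define $\xi_\star\in\mathbb C^\tau$ by $\hat\xi_\star=(1-aw)\sum_{k\le\tau-2}\gamma_kw^k$. Then
$$\xi_\star+By=e+c\,e_1,\qquad c=y[\tau-1]-a\gamma_{\tau-2}.$$
Lemma 6 gives $\sum_{l\ge k}|\gamma_l|\lesssim\kappa\sqrt{L/k}$ for $k\ge1$. So Eq. (17) yields
$$y[0]=1-r_\infty,\qquad|c|\lesssim\mathcal E,\qquad|\langle y\rangle|\lesssim1/n+\mathcal E.$$
Substituting into $\eta^{\mathrm T}y=y[0]-\ell^{\mathrm T}XBy$ gives
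$$r-r_\infty=\eta^{\mathrm T}y-\ell^{\mathrm T}X\xi_\star+c\,\ell^{\mathrm T}x_1. \tag{18}$$
The last term is $\lesssim\mathcal E$.

*Integration by parts.* Let $v=\Pi\xi_\star$, so that $\|v\|_K\lesssim\sqrt\kappa$ by Eq. (6). Gaussian integration by parts gives
$$\mathbb E\chi\ell^{\mathrm T}Zv=\sum_i\mathbb E\,\partial_i(\chi\ell_i),$$
where $\partial_i$ moves $Z_{jt}$ at rate $\sum_u(\Gamma_{t-u})_{ji}v_u$. Each of these directions has length $\lesssim\sqrt\kappa$, so the terms with $\partial_i\chi$ total $\lesssim\mathbb P(\mathcal G_0^c)\lesssim n^{-1/2}$. By Eq. (13),
$$\sum_i\partial_i\ell_i=\eta^{\mathrm T}\Pi\Psi_Qv-\sum_{t,u}v_u\,\ell^{\mathrm T}\Gamma_{t-u}V^{\mathrm T}\Pi e_t,\qquad(\Psi_Q)_{tu}=\operatorname{tr}(Q\Gamma_{u-t}).$$
Insert $\Gamma_k=\oint w^{-k}RR^*$ and apply Cauchy–Schwarz. The double sum is then
$$\lesssim|\ell|\,\|K^{1/2}\Pi V\|_F\,\|v\|_K\lesssim\sqrt{\kappa/\tau}=n^{-1/2}.$$

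In backward time, $\Psi_Q$ is the Toeplitz matrix of $g_Q/|1-aw|^2$, where $g_Q=\operatorname{tr}(QHH^*)$. Put $\Psi=\Psi_{\bar Q}$. Then
$$|\eta^{\mathrm T}\Pi(\Psi_Q-\Psi)v|\le\|\Pi\eta\|_K\Big(\oint\frac{|g_Q-g|^2|\hat v|^2}{|1-aw|^2}\Big)^{1/2}.$$
For each $w$, Corollary 1 and the Poincaré inequality give $\mathbb E\chi^2|g_Q-g|^2\lesssim1/(n\kappa^2)$. Altogether,
$$|\mathbb E\chi\ell^{\mathrm T}X\xi_\star-\mathbb E\chi\eta^{\mathrm T}\Pi\Psi\Pi\xi_\star|\lesssim n^{-1/2}. \tag{19}$$

*The remainder.* We have
$$y-\Pi\Psi\Pi\xi_\star=\langle y\rangle\mathbf 1+\Pi(y-\Psi\xi_\star)+\langle\xi_\star\rangle\Pi\Psi\mathbf 1.$$
Pair each term with $\eta$. The first contributes $\lesssim\mathcal E$ by Lemma 5. The entries of $y-\Psi\xi_\star$ are coefficients of $\psi(1-aw)\sum_{k\ge\tau-1}\gamma_kw^k$, so the second contributes at most
$$\|\Pi\eta\|_K\|g\|_\infty\Big(\sum_{k\ge\tau-1}|\gamma_k|^2\Big)^{1/2}\lesssim\frac{\sqrt{\kappa L}}\tau\le n^{-1/2}.$$
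Since $|\langle\xi_\star\rangle|\lesssim\kappa/(m\tau)$, the third contributes
$$\lesssim\frac\kappa{m\tau}\cdot\kappa^{-1/2}\cdot m\sqrt\tau=n^{-1/2}.$$
Eqs. (18) and (19), with $|r_\infty|(1-\mathbb E\chi)\lesssim n^{-1/2}$, complete the proof. □

## 5 The Stability Threshold

The theorems of this section concern the model in Eq. (1), with $m$ and $s$ as in Eq. (3).

### 5.1 Stability above the Threshold

**Theorem 2.** *There is an absolute constant $C$ such that the following holds with $\Lambda=s^C$. If $\tau\ge\Lambda(n+m\sqrt n)$, then*
$$\mathbb P\big(\rho(A_l)\ge1\big)\le\Lambda n^3\exp\Big(-\frac{\tau^2}{\Lambda nm^2}\Big)+\Lambda e^{-n/\Lambda}.$$

*Proof.* The bound is trivial unless $n$ is large, and by Remark 1 we may assume $\kappa\lesssim m$. For every $\lambda\in\mathcal D$ we have $L\le m+nm^2/\tau$, so $\tau/L$ is large. Theorem 1 gives
$$|\mathbb E\chi r(\lambda)|\ge r_0\quad\text{on }\mathcal D,\qquad r_0\asymp\kappa/m.$$
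By Corollary 1 and Gaussian concentration,
$$\mathbb P\big(|\chi r(\lambda)|\le r_0/2\big)\le4\exp\Big(-\frac{n\kappa^2}{\Lambda m^2}\Big)=4\exp\Big(-\frac{\tau^2}{\Lambda nm^2}\Big).$$

On $\mathcal G_0$ we have $\chi=1$ and
$$|\partial_\lambda r|=|\ell^{\mathrm T}XSX^{\mathrm T}p|\lesssim m^2/\kappa. \tag{20}$$
It therefore suffices to have $|r|>r_0/2$ on a net of $\mathcal D$ with a small enough mesh $\asymp\kappa^2/m^3$. Such a net has $\lesssim(m/\kappa)^6\le n^3$ points. Outside an event of the stated probability, $r$ has no zero in $\mathcal D$. Lemma 4 and Eq. (8) then give $\rho(A_l)<1$. □

### 5.2 Instability below the Threshold

**Theorem 3.** *For every $s_0$ there are $c_0,C_0>0$ such that $\mathbb P(\rho(A_l)>1)\to1$ as $n\to\infty$, uniformly over all systems with $s\le s_0$ and all lengths with*
$$C_0(n+m)\le\tau\le c_0\,m\sqrt{n\log n}.$$

*Proof.* Use $s_0$ in place of $s$ throughout. Implied constants depend only on $s_0$, and not on $c_0$, $C_0$ or the number $\varepsilon$ below.

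*Step 1: the region.* Put
$$\theta=c_0\sqrt{\log n},\qquad\nu_0=\frac{\theta\sqrt n}\tau\ge\frac1m,\qquad L_0=\frac1{\kappa\nu_0^2}=\frac\tau{\theta^2}.$$
Then $\kappa\nu_0=1/(\nu_0L_0)=\theta/\sqrt n\to0$, so eventually $\kappa\le m$. The region
$$\Omega=\{|\lambda|<1,\ \nu_0/4<|1-\lambda|<4\nu_0\}$$
lies in $\mathcal D$, and $L\le m+16L_0$ on it. For large $C_0$, Theorem 1 gives $\sqrt n\,|\mathbb E\chi r|\lesssim\theta$ on $\Omega$.

Apply concentration on a net of mesh $\kappa/(m^2\sqrt n)$. It has $\lesssim n^5$ points, because $m/\kappa\le n$. With Eq. (20), we find that with probability tending to one,
$$\chi=1\quad\text{and}\quad\sup_\Omega\sqrt n\,|r|\le\log n. \tag{21}$$

Let $J=\lfloor n^{1/8}\rfloor$ and $t_n=\log\log\log n$. For $1\le i\le J$ put
$$\nu_{2i}=\nu_0(1+i/J),\qquad\nu_{2i-1}=\nu_{2i}-t_n/L_0.$$
For $1\le|j|\le2J$, set $\nu_{-j}=-\nu_j$, $\lambda_j=(1-1/L_0)e^{\mathrm i\nu_j}$ and $r_j=r(\lambda_j)$. Note that $r_{-j}=\bar r_j$. Let $F\in\mathbb R^{4J}$ list the real and imaginary parts of $\sqrt n\,\chi r_j$ for $j>0$.

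*Step 2: the covariance of $F$ is bounded below.* We test $F$ against explicit quadratic forms, in the manner of Cacoullos [1982]. Fix a small $\varepsilon>0$ and take $C_0\ge1/\varepsilon$. Put
$$M=\lfloor\varepsilon L_0\rfloor,\qquad q_{jk}=\min\Big(1,\frac1{M|\nu_j-\nu_k|}\Big).$$
The spacing of the frequencies gives
$$\max_j\sum_{k\ne j}q_{jk}\lesssim\frac1{\varepsilon t_n}+\frac{J^2\theta}{\varepsilon\sqrt n}\to0. \tag{22}$$
With the tent function $\vartheta(x)=(2-|4x-2|)_+$, define $\phi_j,v\in\mathbb C^\tau$ by
$$\hat\phi_j=(1-aw)\sum_lf_{j,l}w^l,\qquad f_{j,l}=\frac{\vartheta(l/M)e^{-\mathrm il\nu_j}}{M(1-a\lambda_j)},\qquad v[l]=\Big(1-\frac l{\lceil\varepsilon\kappa\rceil}\Big)_+.$$
Let $u_j(\omega)$ be the direction that moves $Z$ at rate $(X\phi_j)v^{\mathrm T}$. It is linear in $\omega$, so
$$\Xi_j=u_j\cdot\omega-\operatorname{div}u_j$$
is a centered quadratic form.

Summation by parts gives $|f_j^*f_k|\lesssim q_{jk}/(M\nu_0^2)$, and Eq. (5) gives $\|v\|_*^2\lesssim1/(\varepsilon\kappa)$. By Eqs. (6) and (22), for every coefficient vector $c$,
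$$\mathbb E\Big|\sum c_j\Xi_j\Big|^2\le2\,\mathbb E\Big|\sum c_ju_j\Big|^2\lesssim n\|v\|_*^2\Big|\sum c_jf_j\Big|^2\lesssim\frac{n|c|^2}{\varepsilon^2}. \tag{23}$$

Put $\mathcal A_{kj}=-\mathbb E\,\chi r_k\Xi_j$. Integrate by parts and use Eq. (13) at $\lambda=\lambda_k$. Up to an exponentially small term from $\nabla\chi$,
$$\mathcal A_{kj}=\mathbb E\chi\big[(\ell^{\mathrm T}X\phi_j)(v^{\mathrm T}\Pi\xi)+(p^{\mathrm T}X\phi_j)(v^{\mathrm T}\Pi\eta)\big].$$
We estimate the four factors in turn.

Let $y[l]=\sum_{i\ge l}\lambda^{i-l}\phi_j[i]$. Then $By=\phi_j$, and $y[l]=0$ for $l>M$. Eq. (7) and summation by parts give $|y[l]|\lesssim q_{jk}$, since $q_{jk}\gtrsim1/(M\nu_0)$. As $|\phi_j[l]|\lesssim1/M$, the increments of $y$ are $\lesssim\nu_0q_{jk}$. By Eqs. (5) and (12),
$$|\eta^{\mathrm T}y|\lesssim\big(\nu_0\sqrt{\kappa M}+M/\tau\big)q_{jk}\lesssim\sqrt\varepsilon\,q_{jk}.$$
Thus $\ell^{\mathrm T}X\phi_j=\hat\phi_j(\lambda_k)-\eta^{\mathrm T}y$ is $O(q_{jk})$, and it equals $1+O(\sqrt\varepsilon)$ when $j=k$.

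Similarly, let $y'[l]=-\sum_{i>l}\lambda^{l-i}\phi_j[i]$, so that $\phi_j=B^{\mathrm T}y'+\hat\phi_j(1/\lambda)e$. Since $|\lambda|^{-M}\lesssim1$, the same estimates apply with $1/\lambda$ in place of $\lambda$. They give
$$p^{\mathrm T}X\phi_j=(e-\xi)^{\mathrm T}y'+\hat\phi_j(1/\lambda)\,x_\tau^{\mathrm T}p=O(q_{j,-k}).$$

Finally, Eq. (10) gives
$$v^{\mathrm T}\xi=1-p^{\mathrm T}\big((1-\lambda)Xv+\lambda\Delta'v\big),$$
$$v^{\mathrm T}\eta=1-\lambda(1-r)-\ell^{\mathrm T}\big((1-\lambda)Xv-\lambda\Delta v\big).$$
The vectors $\Delta v$, $\Delta'v$ and $\kappa^{-1}\big(Xv-(\mathbf 1^{\mathrm T}v)x_\tau\big)$ have mean square $\lesssim\varepsilon\tau$. The quantities $\kappa|1-\lambda|$, $\langle v\rangle$ and $\mathbb E\chi|r|$ tend to zero. By Eq. (9),
$$\mathbb E\chi|v^{\mathrm T}\Pi\xi-1|+\mathbb E\chi|v^{\mathrm T}\Pi\eta|\lesssim\sqrt\varepsilon.$$

By Eq. (22), all absolute row and column sums of $\mathcal A-I$ are therefore $O(\sqrt\varepsilon)+o(1)$. Fix $\varepsilon=\varepsilon(s_0)$ so that eventually $\|\mathcal A-I\|\le1/2$. Then $|c^*\mathcal Ac|\ge|c|^2/2$, and Cauchy–Schwarz with Eq. (23) gives
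$$\operatorname{Var}\Big(\sum_k\bar c_k\chi r_k\Big)\gtrsim\varepsilon^2|c|^2/n.$$
Hence $\operatorname{Cov}F\succeq\sigma_0^2I$ for some $\sigma_0=\sigma_0(s_0)>0$.

*Step 3: normal approximation.* We follow the second-order Poincaré method of Chatterjee [2009]. Let $\tilde F$ be Gaussian with the mean and covariance of $F$. With an independent copy $\omega'$ of $\omega$, put
$$T_{ik}=\int_0^1\mathbb E_{\omega'}\big[\nabla F_i(\omega)\cdot\nabla F_k(t\omega+\sqrt{1-t^2}\,\omega')\big]dt.$$
The Gaussian interpolation bound [Nourdin and Peccati, 2012, Section 6.1] states that for smooth $\Phi$,
$$|\mathbb E\Phi(F)-\mathbb E\Phi(\tilde F)|\le\tfrac12\sum_{i,k}\|\partial_i\partial_k\Phi\|_\infty\,\mathbb E|T_{ik}-\mathbb ET_{ik}|.$$
The terms of $T_{ik}$ containing $\nabla\chi$ are exponentially small in $L^1$. By Corollary 1, the rest has Lipschitz constant $\lesssim n^{-1/2}$. So $\mathbb E|T_{ik}-\mathbb ET_{ik}|\lesssim n^{-1/2}$.

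Split $F$ into $J$ blocks $F^{(i)}\in\mathbb R^4$, one for each pair $(r_{2i-1},r_{2i})$. Let $\delta=n^{-1/64}$. Take a smooth bump $0\le\Phi_0\le1$ at scale $\delta$, equal to 1 within distance $\delta/2$ of $(0,0,2,0)$ and to 0 beyond distance $\delta$. For $\Phi(F)=\prod_i(1-\Phi_0(F^{(i)}))$, the approximation error is $\lesssim J^2\delta^{-2}n^{-1/2}\to0$.

By Step 2, $\tilde F=F'+F''$ with independent Gaussian summands and $F''\sim\mathcal N(0,\sigma_0^2I)$. The entries of $F'$ have means $\lesssim\theta$ and variances $\lesssim1$. Since $\theta\to\infty$, Markov's inequality shows that, with probability tending to one, at least half of the blocks of $F'$ have norm $\lesssim\theta$.

Given $F'$, the corresponding blocks of $\tilde F$ land in $\{\Phi_0=1\}$ independently, each with probability $\gtrsim\delta^4e^{-C_1\theta^2}$, where $C_1=C_1(s_0)$. Choose $c_0$ with $C_1c_0^2<1/16$. Then $J\delta^4e^{-C_1\theta^2}\to\infty$, so $\mathbb E\Phi(\tilde F)\to0$ and $\mathbb E\Phi(F)\to0$. With probability tending to one, some $i$ therefore satisfies
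$$\sqrt n\,|r_{2i-1}|\le n^{-1/64},\qquad\sqrt n\,|r_{2i}|\ge1. \tag{24}$$

*Step 4: a zero.* Suppose that Eqs. (21) and (24) hold and that $r$ has no zero in $\Omega$. Then
$$\mathcal U=\log\frac{\log n}{\sqrt n\,|r|}$$
is nonnegative and harmonic on $\Omega$. Join $\lambda_{2i-1}$ to $\lambda_{2i}$ along the circle $|\lambda|=1-1/L_0$ in at most $2t_n+1$ steps of length at most $1/(2L_0)$. The open discs of radius $1/L_0$ about these points lie in $\Omega$. Harnack's inequality gives
$$\frac{\log n}{64}\le\mathcal U(\lambda_{2i-1})\le3^{2t_n+1}\,\mathcal U(\lambda_{2i})\le3^{2t_n+1}\log\log n,$$
which is false for large $n$. So $r$ vanishes in the open unit disc, and $\rho(A_l)>1$ by Eq. (8). □

**Corollary 2.** *Fix $s_0$ and $\delta\in(0,1)$. Let $\tau_*$ be the least length such that, for every $\tau\ge\tau_*$, the matrix $A_l$ exists and satisfies $\rho(A_l)\le1$ with probability at least $1-\delta$. For $n\ge n_0(s_0,\delta)$, every system with $s\le s_0$ has*
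$$\tau_*=\Theta\big(n+m\sqrt{n\log n}\big),$$
*with constants depending only on $s_0$.*

*Proof.* Theorem 2 gives the upper bound. We always have $\tau_*>n$. If $c_0m\sqrt{n\log n}\ge4C_0n$, Theorem 3 applies at $\tau=\lfloor c_0m\sqrt{n\log n}\rfloor$. □

### 5.3 Comparison with Accuracy

**Theorem 4.** *There is an absolute constant $C$ such that the following holds with $\Lambda=s^C$. If $\Lambda n\le\tau\le nm/\Lambda$, then with probability at least $1-\Lambda e^{-n/\Lambda}$, in every induced norm,*
$$\|A_l-A\|\ge\frac{\operatorname{tr}(A-A_l)}n\ge\frac n{\Lambda\tau}\ge\frac1m.$$

*Proof.* Telescoping $x_{t+1}x_{t+1}^{\mathrm T}-x_tx_t^{\mathrm T}$ gives
$$2\operatorname{tr}(I-A_l)=\operatorname{tr}(G^{-1}\Delta\Delta^{\mathrm T})+x_1^{\mathrm T}G^{-1}x_1-x_\tau^{\mathrm T}G^{-1}x_\tau.$$
On $\mathcal G_0$, (G1) gives $\Delta\Delta^{\mathrm T}\gtrsim\tau I$. The subspace $(I-P)X^{\mathrm T}f=0$ has dimension at least $n/2$, and on it $f^*Gf\le|Y^{\mathrm T}f|^2\lesssim\tau\kappa|f|^2$. Hence $\operatorname{tr}G^{-1}\gtrsim n/(\tau\kappa)$.

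With Lemma 4, this gives $\operatorname{tr}(I-A_l)\gtrsim n/\kappa$ for large $n$, whereas $|\operatorname{tr}(I-A)|\le sn/m$. Every induced norm dominates the spectral radius, and hence the normalized trace. □

**Remark 2.** *Consider $dz=A_cz\,dt+d\mathcal W$, where $\mathcal W$ is standard Brownian motion, $A_c+A_c^{\mathrm T}\preceq-2I$ and $\|A_c\|\le b_0$. Sample it with step $t_0\le\min(1/b_0,n^{-1/2})$. Then $\|A\|\le e^{-t_0}$, $\|I-A\|\le t_0b_0$, and $\Sigma^{1/2}$ has condition number at most $\exp(1)$. So $s\le2+15b_0$, and $m$ is of order $1/t_0$. For fixed $b_0$, the observation time needed for a stable fit is therefore of order $\sqrt{n\log n}$, however high the frame rate. At that time the estimation error still exceeds the stability margin by a factor of order at least $\sqrt{n/\log n}$.*

## 6 Conclusion

We have located the transition between unstable and stable LS fits for stationary, fully observed Gaussian systems of bounded stiffness. It occurs at a length of order $n+m\sqrt{n\log n}$, which for slow systems is far below the length $nm$ needed for the error to fall within the stability margin. The transition is decided by the last frame, through the function $r$.

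The stability bound holds for every stiffness, at a cost polynomial in $s$, but we do not claim that this dependence is sharp. The exact constant in the threshold, systems with widely separated time scales, and noisy observations remain open.

## References

[Böttcher and Silbermann, 1999] A. Böttcher and B. Silbermann. *Introduction to Large Truncated Toeplitz Matrices*. Springer, 1999.

[Bykhovskaya and Gorin, 2022] A. Bykhovskaya and V. Gorin. Cointegration in large VARs. *Annals of Statistics*, 50(3), 2022.

[Cacoullos, 1982] T. Cacoullos. On upper and lower bounds for the variance of a function of a random variable. *Annals of Probability*, 10(3), 1982.

[Chatterjee, 2009] S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probability Theory and Related Fields*, 143, 2009.

[Costa *et al.*, 2026] M. Costa, K. Hoshisashi, F. Morone, T. Rogers, and P. Barucca. Fundamental limits of stability inference in high-dimensional complex systems. arXiv:2606.23644, 2026.

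[Doretto *et al.*, 2003] G. Doretto, A. Chiuso, Y. N. Wu, and S. Soatto. Dynamic textures. *International Journal of Computer Vision*, 51(2), 2003.

[Huang *et al.*, 2016] W. Huang, L. Cao, F. Sun, D. Zhao, H. Liu, and S. Yu. Learning stable linear dynamical systems with the weighted least square method. In *IJCAI*, 2016.

[Jedra and Proutiere, 2020] Y. Jedra and A. Proutiere. Finite-time identification of stable linear systems: Optimality of the least-squares estimator. In *IEEE CDC*, 2020.

[Jongeneel *et al.*, 2023] W. Jongeneel, T. Sutter, and D. Kuhn. Efficient learning of a linear dynamical system with stability guarantees. *IEEE Transactions on Automatic Control*, 68(5), 2023.

[Lacy and Bernstein, 2003] S. L. Lacy and D. S. Bernstein. Subspace identification with guaranteed stability using constrained optimization. *IEEE Transactions on Automatic Control*, 48(7), 2003.

[Maciejowski, 1995] J. M. Maciejowski. Guaranteed stability with subspace methods. *Systems & Control Letters*, 26(2), 1995.

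[Mamakoukas *et al.*, 2020] G. Mamakoukas, O. Xherija, and T. D. Murphey. Memory-efficient learning of stable linear dynamical systems for prediction and control. In *NeurIPS*, 2020.

[Nourdin and Peccati, 2012] I. Nourdin and G. Peccati. *Normal Approximations with Malliavin Calculus*. Cambridge University Press, 2012.

[Onatski and Wang, 2018] A. Onatski and C. Wang. Alternative asymptotics for cointegration tests in large VARs. *Econometrica*, 86(4), 2018.

[Pastur and Shcherbina, 2011] L. Pastur and M. Shcherbina. *Eigenvalue Distribution of Large Random Matrices*. American Mathematical Society, 2011.

[Rudelson and Vershynin, 2013] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability*, 18, 2013.

[Sarkar and Rakhlin, 2019] T. Sarkar and A. Rakhlin. Near optimal finite time identification of arbitrary linear dynamical systems. In *ICML*, 2019.

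[Siddiqi *et al.*, 2007] S. M. Siddiqi, B. Boots, and G. J. Gordon. A constraint generation approach to learning stable linear dynamical systems. In *NIPS*, 2007.

[Simchowitz *et al.*, 2018] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht. Learning without mixing: Towards a sharp analysis of linear system identification. In *COLT*, 2018.

[Tao, 2013] T. Tao. Outliers in the spectrum of iid matrices with bounded rank perturbations. *Probability Theory and Related Fields*, 155, 2013.

[Whittle, 1963] P. Whittle. On the fitting of multivariate autoregressions, and the approximate canonical factorization of a spectral density matrix. *Biometrika*, 50, 1963.

[Wormell, 2026] C. Wormell. Sampling pseudospectrum for data-driven matrices. arXiv:2605.15234, 2026.
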